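# $U$-max-Statistics and the Best Possible Rate for Perimeters and Areas of Random Polygons on Convex Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** E. V. Koroleva and Ya. Yu. Nikitin [7] studied the extremal perimeters and areas of the inscribed and circumscribed $m$-gons generated by $n$ uniform points of a circle. These statistics approach their optimal values at the rate $n^{-2m/(m-1)}$ and have Weibull limits.

We show that no convex curve gives a faster rate. Fix $m\ge3$, any closed convex curve, and any sampling density in $L^m$, taken with respect to arc length for inscribed polygons and to the normal angle for circumscribed ones. Then the error multiplied by $n^{2m/(m-1)}$ either has an explicit Weibull limit or tends to infinity in probability. No smoothness is assumed, and $L^m$ cannot be replaced by $L^q$ with $q<m$. Next we consider inscribed polygons with uniform vertices on a $C^{1,1}$ curve. Here the Weibull case occurs exactly when the vertices of the optimal polygons fill a set of positive length. Finally, we alter any smooth convex curve of positive curvature on a set of arbitrarily small length, and obtain a convex $C^{1,1}$ curve whose inscribed perimeters and areas attain the rate of the circle for all $m$ at once.

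## 1. Introduction

### 1.1. $U$-max-statistics

Let $X_1,X_2,\dots$ be i.i.d. random elements, and let $f$ be a symmetric measurable kernel of $m$ variables. The corresponding $U$-max-statistic is
$$\max_{1\le i_1<\dots<i_m\le n}f(X_{i_1},\dots,X_{i_m}),$$
and the minimum is called a $U$-min-statistic. Lao and Mayer [8] introduced these statistics and studied them by the Poisson approximation of [3]. We need their inequality only for indicator kernels.

**Lao–Mayer Theorem [8].** *Let $G$ be a symmetric measurable set of $m$-tuples with $\rho=P\{(X_1,\dots,X_m)\in G\}>0$. Let $W$ be the number of index sets $i_1<\dots<i_m\le n$ with $(X_{i_1},\dots,X_{i_m})\in G$, and put*
$$\tau(r)=P\{(X_{m-r+1},\dots,X_{2m-r})\in G\mid (X_1,\dots,X_m)\in G\}.$$
*Then for $n\ge m$*
$$|P\{W=0\}-e^{-\mathsf EW}|\le \rho\left[\binom nm-\binom{n-m}m\right]+\sum_{r=1}^{m-1}\binom mr\binom{n-m}{m-r}\tau(r).\tag{1}$$

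### 1.2. Random polygons

Let $K$ be a convex body in the plane, that is, a compact convex set with interior points. Fix $m\ge3$ and put
$$\alpha=\frac{m-1}2 .$$
We consider four problems, numbered as in [7]:

1. the largest perimeter of an inscribed $m$-gon;
2. the largest area of an inscribed $m$-gon;
3. the smallest perimeter of a circumscribed $m$-gon;
4. the smallest area of a circumscribed $m$-gon.

In Problems 1 and 2, let $\gamma:\mathbb T\to\partial K$ be the counterclockwise arc length parametrization, where $\mathbb T$ is a circle of the same length as $\partial K$. A point $x\in\mathbb T^m$ generates the convex hull of $\gamma(x_1),\dots,\gamma(x_m)$.

In Problems 3 and 4, let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and let $\gamma$ be the support function of $K$. Now $x$ generates the intersection of the supporting half-planes with normal angles $x_1,\dots,x_m$.

In both cases $\gamma$ is Lipschitz and $\gamma'$ has bounded variation. In particular, $\gamma$ has one-sided derivatives everywhere and a second-order Taylor expansion almost everywhere.

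Let $D(x)$ be the absolute difference between the perimeter or area of the generated polygon and its optimal value. We put $D=\infty$ for unbounded polygons, so that $D:\mathbb T^m\to[0,\infty]$ is symmetric and continuous. For independent $X_1,X_2,\dots$ with density $p$ on $\mathbb T$, we study
$$D_n=\min_{1\le i_1<\dots<i_m\le n}D(X_{i_1},\dots,X_{i_m}).$$

The four limit laws proved in [7] can be written as one.

**Theorem A (Koroleva–Nikitin).** *For the unit disc, the uniform density and each $t>0$,*
$$\lim_{n\to\infty}P\{n^{\frac{2m}{m-1}}D_n\le t\}=1-\exp\left\{-\frac{t^\alpha}{m^{3/2}(2\pi\beta)^\alpha\,\Gamma(\alpha+1)}\right\},$$
*where in Problems 1–4, respectively,*
$$\beta=\frac12\sin\frac\pi m,\qquad \frac12\sin\frac{2\pi}m,\qquad\frac{\sin(\pi/m)}{\cos^3(\pi/m)},\qquad\frac{\sin(\pi/m)}{2\cos^3(\pi/m)}.\tag{2}$$

Approximating one prescribed regular polygon would give an error of order $n^{-2}$. The rate in Theorem A is better because the optimal polygon is free to rotate.

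Later work also uses this symmetry. Nikitin and Polevaya [9] treated continuous densities on the circle and deduced results for areas on an ellipse. Nikitin and Simarova [10] treated continuous densities and rotation-invariant kernels on the circle. Their kernels have finitely many maxima up to rotation, all non-degenerate, and are $C^3$ near them. Simarova [11] treated beta distributions in the disc.

Could a suitably chosen curve, perhaps a very irregular one, leave the polygons more freedom and give a still better rate? In Section 2 we prove that it cannot when $p\in L^m$, and we find the limit in Theorem A for every $K$. In Section 3 we study the curves that attain the rate of the circle. Section 4 discusses the constants and the sharpness of the assumption on $p$. As far as we know, these questions are new even for smooth curves other than ellipses.

We borrow several ideas. The four problems correspond to four kinds of billiards; see Albers and Tabachnikov [1]. Inequality (5), and its use for uniqueness and Lipschitz dependence of optimal configurations, come from Aubry–Mather theory; see [2]. Lemma 2.2 is an inequality of Hardy type, proved by Schur's test. Related estimates under a mixed-derivative condition were obtained by Carbery, Christ and Wright [4] for sublevel set operators, and by Carlier, Pegon and Tamanini [5] for the duality gap in optimal transport.

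Indices of vertices are taken modulo $m$. We write $\mathcal H^1$ for length, $\mathrm{pr}_j$ for the $j$-th coordinate projection, and $c,C$ for positive constants independent of $n$ and $s$.

## 2. Arbitrary convex curve

### 2.1. The limit theorem and the lower bound

Let $\Omega\subset\mathbb T^m$ be the open set of tuples whose coordinates are distinct and in counterclockwise cyclic order. On $\Omega\cap\{D<\infty\}$ we have
$$D(x)=\mathrm{const}-\sum_{i=1}^m h(x_i,x_{i+1}).$$
The function $h(x,y)$ and its *twist* $\beta=h_{xy}$ are as follows.

| Problem | $h(x,y)$ | $\beta(x,y)$ |
|---|---|---|
| 1 | $\lVert\gamma(y)-\gamma(x)\rVert$ | $\sin\theta\sin\theta'/\lVert\gamma(y)-\gamma(x)\rVert$ |
| 2 | $\frac12\det(\gamma(x),\gamma(y))$ | $\frac12\det(\gamma'(x),\gamma'(y))$ |
| 3 | $-(\gamma(x)+\gamma(y))\tan\frac\Delta2$ | $(l+l')/(2\cos^2\frac\Delta2)$ |
| 4 | $\dfrac{(\gamma(x)^2+\gamma(y)^2)\cos\Delta-2\gamma(x)\gamma(y)}{2\sin\Delta}$ | $ll'/\sin\Delta$ |

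Here $\theta,\theta'$ are the angles between the chord and the tangents at its ends, and $\Delta=y-x\in(0,\pi)$. The numbers
$$l=\frac{\gamma(y)-\gamma(x)\cos\Delta}{\sin\Delta}-\gamma'(x),\qquad l'=\frac{\gamma(x)-\gamma(y)\cos\Delta}{\sin\Delta}+\gamma'(y)$$
are the distances from the intersection of the two support lines to their points of contact with $K$. We abbreviate $\beta_i=\beta(x_i,x_{i+1})$.

Let $\mathcal M=\{x\in\Omega:D(x)=0\}$ be the set of optimal tuples. Let $\mathcal R$ consist of those $x\in\mathcal M$ for which $\gamma$ has a second-order Taylor expansion at every $x_i$.

We shall see that all $\beta_i$ are positive on $\mathcal R$. Moreover, at all but countably many points of $\mathcal R$, the set $\mathcal M$ has a unit tangent vector $u=(u_1,\dots,u_m)$ with positive coordinates. Define
$$J=\prod_{i=1}^m\beta_i\cdot\sum_{i=1}^m\frac1{\beta_iu_iu_{i+1}},\qquad \omega=\frac{(2\pi)^\alpha}{\Gamma(\alpha+1)},$$
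$$\Lambda=\frac\omega m\int_{\mathcal R}\frac{p(x_1)\cdots p(x_m)}{\sqrt{J(x)}}\,d\mathcal H^1(x).\tag{3}$$

**Theorem 1.** *Let $K$ be any planar convex body, let $m\ge3$, and let $p\in L^m(\mathbb T)$. In each of Problems 1–4 the constant $\Lambda\ge0$ is finite, and for every $t>0$*
$$\lim_{n\to\infty}P\{n^{\frac{2m}{m-1}}D_n\le t\}=1-\exp\{-\Lambda t^{\frac{m-1}2}\}.\tag{4}$$
*In particular, if $r_n/n^{2m/(m-1)}\to\infty$, then $r_nD_n\to\infty$ in probability.*

The main step is Lemma 2.3, which bounds the measure of the almost optimal tuples without any information on $\gamma''$.

### 2.2. Almost optimal polygons

Call a product $B\subset\Omega$ of closed intervals a *good box* if $D$ is finite on $B$ and, for some $b>0$, all $\beta_i\ge b$ wherever they are defined in the interior of $B$. We identify $B$ with a box in $\mathbb R^m$.

Let $x\vee y$ and $x\wedge y$ be the coordinatewise maximum and minimum, and let $t_-=\max(-t,0)$. Integrating $\beta$ over rectangles gives, for $x,y$ in a good box,
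$$D(x)+D(y)\ge D(x\vee y)+D(x\wedge y)+b\sum_{i=1}^m\big((x_i-y_i)(x_{i+1}-y_{i+1})\big)_- .\tag{5}$$

**Lemma 2.1.** *There are a finite set $Z\subset\mathbb T$ and a finite family $\mathcal B$ of good boxes with disjoint interiors such that the following holds for all small $s>0$. Every $x\in\Omega$ with $D(x)\le s$ either lies in a box of $\mathcal B$ or has a coordinate within $C\sqrt s$ of $Z$.*

*Moreover, if $a\in\mathcal M$ and $\gamma$ is differentiable at all $a_i$, then $a$ is an interior point of some good box.*

*Proof.* Suppose first that $K$ is a polygon with at most $m$ vertices. Take $\mathcal B=\varnothing$. Let $Z$ consist of the parameter of one vertex in Problems 1 and 2, and of the normal angle of one side in Problems 3 and 4.

Suppose all $x_i$ are at distance at least $\delta$ from $Z$, where $\delta$ is small. An inscribed polygon then misses the corner triangle with two sides of length $\delta$. A circumscribed polygon contains the isosceles triangle with base angles $\delta$ erected outwards on the chosen side. In all cases $D(x)\ge c\delta^2$, which proves the first assertion. The second is vacuous, since $\gamma$ is not differentiable on $Z$.

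For any other $K$, an optimal polygon has exactly $m$ vertices. Otherwise we could improve it by adding a vertex or cutting off a corner. Hence $\mathcal M$ is compact and contains all zeros of $D$ in $\overline\Omega$.

Fix $a\in\mathcal M$. Divide a small cube centred at $a$ into the $2^m$ boxes having $a$ as a corner. As the cube shrinks, $\gamma'(x_i)$ tends in each box to one of the one-sided derivatives at $a_i$. There are two cases.

*Some one-sided partial derivative $\partial_iD(a)$ belonging to the box is non-zero.* By minimality it is positive in the direction into the box. For a small cube we integrate in $x_i$ and use $D\ge0$. This gives $D(x)\ge c|x_i-a_i|$ throughout the box.

*All these partial derivatives vanish.* We claim that the limiting twists are then positive, so that the box is good when the cube is small.

* In Problem 1, the tangent at $P_i=\gamma(a_i)$ makes equal angles with the two adjacent sides. Their sum is the exterior angle of the polygon, so both lie in $(0,\pi/2)$.
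* In Problem 2, the tangent vector at $P_i$ is a positive multiple of $P_{i+1}-P_{i-1}$. The determinant of $P_{i+1}-P_{i-1}$ and $P_{i+2}-P_i$ is twice the area of the convex hull of $P_{i-1},\dots,P_{i+2}$, and so is positive.
* In Problems 3 and 4, the point of contact divides the $i$-th side into parts $l'_{i-1},l_i\ge0$ with positive sum. The equation $\partial_iD=0$ reads $l'_{i-1}\tan(\Delta_{i-1}/2)=l_i\tan(\Delta_i/2)$ and $l'_{i-1}=l_i$, respectively. Hence both parts are positive.

If $\gamma$ is differentiable at all $a_i$, only the second case occurs and the whole cube is good.

Finally, cover $\mathcal M$ by the interiors of finitely many such cubes. They cover $\Omega\cap\{D\le s\}$ for small $s$. Let $Z$ consist of the coordinates of their centres, and subdivide the good boxes to make their interiors disjoint. $\square$

**Lemma 2.2.** *Let $\sigma>0$, and let $S\subset\mathbb R^2$ be a compact set such that $(x-x')(y-y')\ge-\sigma$ for all $(x,y),(x',y')\in S$. Then for $f,g\ge0$*
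$$\iint_S f(x)g(y)\,dx\,dy\le\pi\sqrt\sigma\,\|f\|_2\|g\|_2 .$$

*Proof.* Let $v(x)$ and $w(y)$ be the diameters of the vertical section $S_x$ and the horizontal section $S^y$. By Fubini's theorem, the points of $S$ with $v(x)w(y)=0$ form a null set, which we ignore.

Fix $x$, and let $y_-<y_+$ be the extreme points of $S_x$. Suppose $y_-<y<y_+$ and $(x',y)\in S$. Comparing this point with $(x,y_-)$ and $(x,y_+)$, we get
$$-\frac\sigma{y-y_-}\le x'-x\le\frac\sigma{y_+-y}.$$
Therefore $w(y)\le\sigma v(x)/((y_+-y)(y-y_-))$, and
$$\int_{S_x}\sqrt{\frac{w(y)}{v(x)}}\,dy\le\sqrt\sigma\int_{y_-}^{y_+}\frac{dy}{\sqrt{(y_+-y)(y-y_-)}}=\pi\sqrt\sigma .$$
The same holds with the coordinates interchanged. By the Cauchy–Schwarz inequality,
$$\iint_Sfg\le\Big(\iint_Sf^2\sqrt{w/v}\Big)^{1/2}\Big(\iint_Sg^2\sqrt{v/w}\Big)^{1/2}\le\pi\sqrt\sigma\,\|f\|_2\|g\|_2 .\qquad\square$$

For a good box $B$ put $B_s=\{x\in B:D(x)\le s\}$.

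**Lemma 2.3.** *For every good box $B$, all $s>0$ and all $f_1,\dots,f_m\ge0$,*
$$\int_{B_s}\prod_{i=1}^mf_i(x_i)\,dx\le\Big(\frac{2\pi^2s}b\Big)^{\alpha}\prod_{i=1}^m\|f_i\|_m .\tag{6}$$

*Proof.* Let $S_i$ be the projection of $B_s$ to the coordinates $(x_i,x_{i+1})$. By (5) and $D\ge0$, it satisfies the hypothesis of Lemma 2.2 with $\sigma=2s/b$. So the integral operator with kernel $\mathbf 1_{S_i}$ has norm at most $\pi\sqrt{2s/b}$ on $L^2$.

Fix $j$ and bound $\mathbf 1_{B_s}$ by $\prod_{i\ne j}\mathbf 1_{S_i}(x_i,x_{i+1})$. These factors form a chain of $m-1$ operators leading from $x_{j+1}$ round to $x_j$. Hence
$$\int_{B_s}\big(f_j(x_j)f_{j+1}(x_{j+1})\big)^{m/2}dx\le\Big(\frac{2\pi^2s}b\Big)^{\alpha}\big(\|f_j\|_m\|f_{j+1}\|_m\big)^{m/2}.$$
The geometric mean of these $m$ integrands is $\prod_i f_i(x_i)$, so Hölder's inequality gives (6). $\square$

### 2.3. Exact asymptotics

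Let $B$ be a good box and $k\ge1$. Denote by $\mathcal C_k(B)$ the set of $a\in\mathcal M\cap B$ such that
$$\|x-a\|\le k\big(\sqrt{D(x)}+|x_j-a_j|\big)\quad\text{for all }x\in B\text{ and all }j.\tag{7}$$
These sets are compact and increase with $k$. Every $\mathrm{pr}_j$ is bi-Lipschitz on each of them.

At $a\in\mathcal R$ we have an expansion
$$D(a+z)=\tfrac12\langle Qz,z\rangle+o(\|z\|^2)\tag{8}$$
with a positive semidefinite matrix $Q$. Let $Q_1$ be $Q$ without its first row and column.

**Lemma 2.4.** *Let $a\in\mathcal R$ be an interior point of a good box $B$. Then $Q_1$ is positive definite, and $a\in\mathcal C_k(B)$ for some $k$. If $a$ is not isolated in $\mathcal M$, then $\mathcal M$ has at $a$ a unit tangent vector $u$ with positive coordinates, and $\det Q_1=u_1^2J(a)$.*

*Proof.* The only non-zero off-diagonal entries of $Q$ are $Q_{i,i+1}=Q_{i+1,i}=-\beta_i<0$. By the Perron–Frobenius theorem, the least eigenvalue of $Q$ is simple and has a unit eigenvector $u$ with positive coordinates. Thus $\langle Qz,z\rangle+z_j^2$ is positive definite for each $j$. This shows that $Q_1$ is positive definite, and by (8) it proves (7) for $x$ near $a$.

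By compactness, (7) will hold on all of $B$ once we exclude points $x\ne a$ of $B$ with $D(x)=0$ and $x_j=a_j$. For such a point, (5) shows that $x\vee a$ and $x\wedge a$ are zeros of $D$. One of them differs from $a$, say $y=x\vee a$; the other case is symmetric. Since $y_j=a_j$, there is an $i$ with $y_i=a_i$ and $y_{i+1}>a_{i+1}$. The derivative $\partial_iD$ exists at $a$ and at $y$, and vanishes at both by minimality. But
$$\partial_iD(y)-\partial_iD(a)\le-b(y_{i-1}-a_{i-1})-b(y_{i+1}-a_{i+1})<0,$$
a contradiction.

Now let $a$ be non-isolated. By (8), every limiting direction of $\mathcal M$ at $a$ lies in $\ker Q$, and so equals $\pm u$. The equation $Qu=0$ determines the diagonal of $Q$ and gives
$$\langle Qz,z\rangle=\sum_{i=1}^m e_i\Big(\frac{z_i}{u_i}-\frac{z_{i+1}}{u_{i+1}}\Big)^2,\qquad e_i=\beta_iu_iu_{i+1}.$$
The matrix-tree theorem for a cycle now yields
$$\det Q_1=(u_2\cdots u_m)^{-2}\prod_ie_i\sum_ie_i^{-1}=u_1^2J.\qquad\square$$

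By Lemmas 2.1 and 2.4, $\mathcal R$ is covered by countably many sets $\mathcal C_k(B)$. Consequently
$$\mathcal H^1\{x\in\mathcal R:x_j\in N\}=0\quad\text{for every null set }N\subset\mathbb T\text{ and every }j.\tag{9}$$
The isolated points of $\mathcal M$ are countable. Thus (3) is well defined and does not depend on the version of $p$.

**Lemma 2.5.** *For every good box $B$ and all $f_1,\dots,f_m\in L^m$,*
$$\lim_{s\to+0}s^{-\alpha}\int_{B_s}\prod_if_i(x_i)\,dx=\omega\int_{\mathcal R\cap B}\prod_if_i(x_i)\,\frac{d\mathcal H^1}{\sqrt J},$$
*and the limit is finite.*

*Proof.* Let $\nu_s$ be $s^{-\alpha}$ times Lebesgue measure on $B_s$. By (6) these measures have bounded mass. Let $\nu$ be a weak limit along a sequence $s\to0$. It is supported on $\mathcal M\cap B$, and for continuous $f_i$
$$\int\prod_i|f_i(x_i)|\,d\nu\le C\prod_i\|f_i\|_m .$$
In particular, all marginals of $\nu$ are absolutely continuous. This has two consequences.

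First, $\nu$ is concentrated on $\mathcal R'=\mathcal R\cap\operatorname{int}B$. Second, by Fatou's lemma the last inequality extends to all $f_i\in L^m$. Approximating by continuous functions and using (6), we obtain along our sequence
$$\int\prod_if_i\,d\nu_s\to\int\prod_if_i\,d\nu\qquad(f_i\in L^m).\tag{10}$$

It remains to identify $\nu$. Let $w_s$ be the density of the first marginal of $\nu_s$, that is, $s^{-\alpha}$ times the volume of the section of $B_s$. For $a\in\mathcal R'$, the section at $x_1=a_1$ lies within $O(\sqrt s)$ of $a$ by (7). Rescaling by $\sqrt s$ and using (8), we find
$$w_s(a_1)\to\operatorname{vol}\{z\in\mathbb R^{m-1}:\langle Q_1z,z\rangle\le2\}=\frac\omega{\sqrt{\det Q_1}} .$$

By (6) and duality, the $w_s$ are bounded in $L^{m/(m-1)}$, hence uniformly integrable. Also, $\mathrm{pr}_1$ is injective on $\mathcal R'$ by (7). So (10) and Vitali's theorem give, for Borel $S\subset\mathcal R'$,
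$$\nu(S)=\nu\{x:x_1\in\mathrm{pr}_1S\}=\lim\int_{\mathrm{pr}_1S}w_s=\omega\int_{\mathrm{pr}_1S}\frac{da_1}{\sqrt{\det Q_1}}=\omega\int_S\frac{d\mathcal H^1}{\sqrt J}.$$
The last step uses $\det Q_1=u_1^2J$ and the relation $da_1=u_1\,d\mathcal H^1$ on the Lipschitz graphs $\mathcal C_k(B)$.

Thus $\nu$ does not depend on the sequence. Since $\mathcal H^1(\mathcal R\cap\partial B)=0$ by (9), the lemma follows from (10). $\square$

### 2.4. Proof of Theorem 1

Take $\mathcal B$ and $Z$ from Lemma 2.1. A point of $\mathcal R$ outside the boxes has a coordinate in $Z$. By (9) and Lemma 2.5,
$$\Lambda=\frac1m\lim_{s\to+0}s^{-\alpha}\sum_{B\in\mathcal B}\int_{B_s}\prod_ip(x_i)\,dx<\infty .\tag{11}$$

Put $s=tn^{-2m/(m-1)}$, so that $n^ms^\alpha=t^\alpha$ and $n\sqrt s\to0$. Let $N$ be the closed $C\sqrt s$-neighbourhood of $Z$ from Lemma 2.1. Its measure satisfies $|N|^{1-1/m}=O(1/n)$. By Hölder's inequality,
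$$P\{X_i\in N\text{ for some }i\le n\}\le n|N|^{1-1/m}\|p\mathbf 1_N\|_m\to0 .$$

Let $W$ count the $m$-subsets of the sample that avoid $N$ and have $D\le s$. Then $P\{D_n>s\}=P\{W=0\}+o(1)$. There are $(m-1)!$ cyclic orders, so
$$\mathsf EW=\binom nm(m-1)!\sum_{B\in\mathcal B}\int_{B_s}\prod_i(p\mathbf 1_{\mathbb T\setminus N})(x_i)\,dx\to\Lambda t^\alpha .\tag{12}$$
Here we used (11), and (6) to remove the indicators.

Before applying (1) we truncate. For $k\ge1$ put
$$B_{s,k}=\{x\in B_s:\ x_1\in\mathrm{pr}_1\mathcal C_k(B),\ \ p(x_i)\le k\text{ for all }i\}.$$
Let $W_k$ count those subsets in $W$ that have an ordering lying in some $B_{s,k}$, $B\in\mathcal B$. The added conditions concern single coordinates, so Lemma 2.5 applies to $B_{s,k}$ as well as to $B_s$. Together with Lemma 2.4 and monotone convergence, it gives
$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathsf E(W-W_k)\le\lim_{k\to\infty}\limsup_{n\to\infty}n^m\sum_{B\in\mathcal B}\int_{B_s\setminus B_{s,k}}\prod_ip(x_i)\,dx=0 .\tag{13}$$

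Fix $k$, and suppose that $x,x'\in B_{s,k}$ have a common coordinate $x_j=x'_j$. Choose $a\in\mathcal C_k(B)$ with $a_1=x_1$. By (7), first $\|x-a\|\le k\sqrt s$, and then $\|x'-a\|\le(k+k^2)\sqrt s$.

So once one element of a subset counted by $W_k$ is known, the others are confined to a bounded number of intervals of length $O(\sqrt s)$, intersected with $\{p\le k\}$. Hence $\tau(r)=O(s^{(m-r)/2})$ for $1\le r\le m-1$. Also $\rho=O(n^{-m})$ by (12). The inequality (1) yields
$$|P\{W_k=0\}-e^{-\mathsf EW_k}|=O\Big(\frac1n+\sum_{r=1}^{m-1}(n\sqrt s)^{m-r}\Big)\to0,$$
the case $\rho=0$ being trivial. Therefore
$$|P\{W=0\}-e^{-\mathsf EW}|\le2\,\mathsf E(W-W_k)+o(1).$$
Let $n\to\infty$ and then $k\to\infty$. By (12) and (13) we obtain (4). The last assertion of the theorem follows by letting $t\to0$. $\square$

## 3. Curves attaining the rate of the circle

### 3.1. A criterion

Let $E=\mathrm{pr}_1\mathcal M$. This is the set of vertices of optimal polygons in Problems 1 and 2, and the set of normal angles of their sides in Problems 3 and 4.

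**Theorem 2.** *Let $p\in L^m$ be positive almost everywhere, and let $\gamma$ have a Lipschitz derivative. Then $\Lambda>0$ if and only if $E$ has positive measure. If $\gamma$ is real analytic, then either $E$ is finite or $E=\mathbb T$.*

*Proof.* Now $K$ is not a polygon. So $\mathcal M$ is compact and is covered by the interiors of finitely many good boxes.

Let $a,a'\in\mathcal M$ lie in one such interior. By (5), $x=a\wedge a'$ and $y=a\vee a'$ belong to $\mathcal M$. Since $\partial_iD$ is Lipschitz,
$$0=\partial_iD(y)-\partial_iD(x)\le C(y_i-x_i)-b(y_{i-1}-x_{i-1})-b(y_{i+1}-x_{i+1}).$$
Hence $|a_{i+1}-a'_{i+1}|\le(C/b)|a_i-a'_i|$ for all $i$. So every projection is bi-Lipschitz on each of finitely many sets covering $\mathcal M$. It follows that for Borel $N\subset\mathbb T$
$$\mathcal H^1\{a\in\mathcal M:a_j\in N\text{ for some }j\}\le C|N|.\tag{14}$$
Thus $\mathcal H^1(\mathcal M\setminus\mathcal R)=0$ and $|E|\le\mathcal H^1(\mathcal M)\le C|E|$. The integrand in (3) is positive almost everywhere, and the first assertion follows.

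Let $\gamma$ be analytic. Since $Q_1$ is invertible, near any $a\in\mathcal M$ the equations $\partial_2D=\dots=\partial_mD=0$ define an analytic arc parametrized by $x_1$. On this arc, $D$ either vanishes identically or has an isolated zero at $a$. So the non-isolated points of $\mathcal M$ project onto a set that is both compact and open in $\mathbb T$. If this set is empty, then $\mathcal M$ is finite. Otherwise $E=\mathbb T$. $\square$

*Remark 1.* Some regularity is needed in Theorem 2. For triangles of largest area in a square we have $E=\mathbb T$. But each of these triangles has a vertex at a corner, so $\Lambda=0$.

*Remark 2.* For an ellipse, $E=\mathbb T$ in Problem 1 by Poncelet's theorem (see [12]), and in Problems 2 and 4 by affine invariance. So in these problems ellipses have $\Lambda>0$ for all $m$.

For a smooth curve of positive curvature, the equality $E=\mathbb T$ in Problem 1 gives an invariant curve of periodic billiard orbits with rotation number $1/m$. Kaloshin and Sorrentino [6] proved that a table having such curves for all $m\ge3$ is an ellipse, provided it is sufficiently $C^{39}$-close to a given ellipse. So among analytic curves that close to an ellipse, only ellipses attain the rate of the circle in Problem 1 for all $m$.

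### 3.2. A construction for all $m$ at once

There is no such rigidity among $C^{1,1}$ curves. Call a convex body an *oval* if its boundary is $C^\infty$ and has positive curvature. Write $\kappa(K)$ for the largest curvature of an oval $K$.

**Theorem 3.** *For every oval $K_0$ and every $\varepsilon>0$ there is a convex body $K\subset K_0$ with $C^{1,1}$ boundary such that*

1. *$\mathcal H^1(\partial K_0\setminus\partial K)<\varepsilon$;*
2. *for the uniform distribution on $\partial K$, we have $\Lambda>0$ in both Problems 1 and 2, for every $m\ge3$.*

If $\partial K_0$ is analytic, is not an ellipse, and is longer than $\varepsilon$, then $K$ is not an ellipse either.

The following lemma treats one problem and one value of $m$. We regard $E=E(K)$ as a subset of $\partial K$.

**Lemma 3.1.** *Fix $m\ge3$ and Problem 1 or 2. For every oval $K$ and $\delta>0$ there is an oval $K'\subset K$ with*
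$$\mathcal H^1(\partial K\setminus\partial K')<\delta,\qquad\kappa(K')<\kappa(K)+\delta,\qquad\mathcal H^1(E(K'))>0 .$$

*Proof.* We may assume that $E(K)$ has length zero, since otherwise $K'=K$ will do. Choose a relatively open set $O$ with $E(K)\subset O\subset\partial K$ and $\mathcal H^1(O)<\delta$. Fix an optimal polygon $P_1\dots P_m$, with value $M$.

For points $z_i$ of the plane near $P_i$, let $F(z_1,\dots,z_m)$ be the perimeter or area of $z_1\dots z_m$. This function is smooth, and convex in each $z_i$. At the optimal polygon, its gradient in $z_i$ is an outer normal to $K$ of some length $c_i>0$.

*Step 1: isolating one polygon.* Take a smooth $\psi\ge0$ on $\partial K$ with zero set $(\partial K\setminus O)\cup\{P_1,\dots,P_m\}$ and with $\psi''(P_i)>0$. Move $\partial K$ along its inner normal by $\eta\psi$. For small $\eta>0$ we obtain an oval $\widetilde K\subset K$ with $\kappa(\widetilde K)<\kappa(K)+\delta/3$.

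A polygon with a vertex in the interior of $K$ can be enlarged within $K$. Hence $P_1\dots P_m$ is the only optimal polygon of $\widetilde K$. In the parameters inherited from $\partial K$, the Hessian of $D$ at this polygon has increased by $\eta\operatorname{diag}(c_i\psi''(P_i))$. So the maximum is now non-degenerate.

*Step 2: a curve of equally good vertices.* Choose Cartesian coordinates $(\xi,\zeta)$ centred at $P_1$ in which $\widetilde K$ is locally given by $\zeta\ge f(\xi)$, with $f(0)=f'(0)=0$. Let $\Phi(\xi,\zeta)$ be the maximum of $F((\xi,\zeta),z_2,\dots,z_m)$ over $z_i\in\partial\widetilde K$ near $P_i$. By the implicit function theorem $\Phi$ is smooth near the origin. At the origin $\Phi=M$, $\Phi_\xi=0$ and $\Phi_\zeta=-c_1$.

For small $\sigma\ge0$, the set $\{\Phi\le M-\sigma\}$ is therefore locally of the form $\zeta\ge g_\sigma(\xi)$. Here $g$ is smooth in $(\sigma,\xi)$, with $g_0(0)=g_0'(0)=0$ and $g_0''(0)=\Phi_{\xi\xi}(0)/c_1$. We claim that
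$$0<g_0''(0)<f''(0).\tag{15}$$
The right inequality says that $\Phi(\xi,f(\xi))$ has a non-degenerate maximum at $0$, which follows from Step 1. For the left one, differentiation gives
$$\Phi_{\xi\xi}(0)=F_{\xi\xi}+\langle Q_1^{-1}v,v\rangle,\qquad v=(\beta_1,0,\dots,0,\beta_m),$$
where $Q_1$ refers to $\widetilde K$. This is positive because $F_{\xi\xi}\ge0$ and $v\ne0$.

*Step 3: gluing this curve in.* Put $w=g_\sigma-f$. By (15), on a fixed interval around $0$ and for all small $\sigma>0$, we have $g_\sigma''>0$ and $-C\le w''\le-c$. So $w$ attains its maximum $\mu>0$ at a point $\xi_\sigma$, and $\mu,\xi_\sigma\to0$ as $\sigma\to0$. The function $y=1-w/\mu\ge0$ satisfies
$$\mu y\ge\tfrac c2(\xi-\xi_\sigma)^2,\qquad w'^2\le C_1\mu y,\tag{16}$$
with constants independent of $\sigma$.

Choose a smooth probability density $\varphi$, compactly supported in $(0,\infty)$, with mean $1$ and with $t\varphi(t)\le\delta/(3C_1)$ for all $t$. One can take the density of $e^{RY}/\mathsf Ee^{RY}$, where $Y$ has a smooth compactly supported density and $R$ is large. Define
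$$\widehat f(\xi)=f(\xi)+\mu\int_0^\infty(t-y(\xi))_+\,\varphi(t)\,dt .$$
This function is smooth, and by Jensen's inequality $\widehat f\ge f+w_+=\max(f,g_\sigma)$. It equals $g_\sigma$ on an interval around $\xi_\sigma$. By (16), it equals $f$ outside an $O(\sqrt\mu)$-neighbourhood of $\xi_\sigma$.

With $\lambda=\int_y^\infty\varphi\in[0,1]$ we have
$$\widehat f''=(1-\lambda)f''+\lambda g_\sigma''+\varphi(y)\,w'^2/\mu .$$
By (16), $0<\widehat f''\le f''+\delta/3$. So for small $\sigma$, replacing $f$ by $\widehat f$ produces an oval $K'\subset\widetilde K$ with $\kappa(K')<\kappa(K)+\delta$ and $\partial K\setminus\partial K'\subset O$.

By compactness and the uniqueness in Step 1, for small $\sigma$ any $m$-gon inscribed in $K'$ with value at least $M-\sigma$ has vertices $z_i$ near $P_i$. Then $z_2,\dots,z_m\in\partial\widetilde K$, and the value is at most $\Phi(z_1)\le M-\sigma$, since $\widehat f\ge g_\sigma$. The value $M-\sigma$ is attained for every $z_1$ on the arc where $\widehat f=g_\sigma$. This arc is therefore contained in $E(K')$. $\square$

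*Proof of Theorem 3.* Enumerate by $k=1,2,\dots$ all pairs consisting of an integer $m\ge3$ and one of Problems 1 and 2. Obtain $K_k$ from $K_{k-1}$ by applying Lemma 3.1 to the $k$-th pair with $\delta=\delta_k$.

Let $\mathcal M_k$ be the set of optimal tuples of $K_k$ for this pair, so that $\mathcal H^1(\mathcal M_k)>0$. Let $A_k$ be the constant in (14) for $\mathcal M_k$. We choose the $\delta_j$ successively so that
$$\delta_j<2^{-j}\varepsilon,\qquad A_k\delta_j<2^{-j}\mathcal H^1(\mathcal M_k)\quad\text{for all }k<j .$$
Put $K=\bigcap_kK_k$.

All $K_k$ have radius of curvature at least $r=1/(\kappa(K_0)+\varepsilon)$. So their support functions remain support functions after subtracting $r$, and this property passes to the limit. Thus $K$ is the sum of a convex set and a disc of radius $r$. In particular, it is a convex body with $C^{1,1}$ boundary.

A point lying on $\partial K_j$ for all $j\ge k$ lies on $\partial K$. Hence
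$$\mathcal H^1(\partial K_k\setminus\partial K)\le\sum_{j>k}\delta_j .$$
For $k=0$ this is assertion 1.

For $k\ge1$, it follows from (14) that the tuples of $\mathcal M_k$ with all vertices on $\partial K$ form a set of positive length. By (14) again, their vertices fill a set of positive length. These polygons are optimal in $K_k$ and inscribed in $K\subset K_k$, so they are optimal in $K$. Theorem 2 now gives assertion 2. $\square$

We do not know whether $\partial K$ in Theorem 3 can be made $C^\infty$.

## 4. The constants and the sharpness of the assumptions

For the unit circle, $\mathcal M=\mathcal R$ is a closed curve of length $2\pi\sqrt m$, and $u_i=m^{-1/2}$. All twists equal the number $\beta$ in (2), so $J=m^2\beta^{m-1}$. For uniform $p$, formula (3) becomes
$$\Lambda^{-1}=m^{3/2}(2\pi\beta)^\alpha\,\Gamma(\alpha+1).$$
This recovers Theorem A and shows that the exponent in Theorem 1 is attained. We do not claim the error term $O(n^{-1/(m-1)})$ of [7] for general curves.

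The four constants of [7] are thus values of one function of the twist. It was observed there that they agree in pairs as $m\to\infty$. In our terms, the twists of Problems 1 and 4 have ratio $\cos^3(\pi/m)$, and those of Problems 2 and 3 have ratio $\cos^4(\pi/m)$. Both ratios are $1+O(m^{-2})$, so their $\alpha$-th powers tend to $1$.

**The class $L^m$ cannot be replaced by $L^q$ with $1\le q<m$.** Choose $1/m<\lambda<1/q$. On the unit circle take the density proportional to $\operatorname{dist}(x,\frac{2\pi}m\mathbb Z)^{-\lambda}$, which belongs to $L^q$. Each point of $\frac{2\pi}m\mathbb Z$ has a sample point within $O_P(n^{-1/(1-\lambda)})$. By (8), in all four problems
$$D_n=O_P\big(n^{-2/(1-\lambda)}\big),\qquad\text{where}\quad\frac2{1-\lambda}>\frac{2m}{m-1}.$$

**For circumscribed polygons the assumption must concern the normal angle.** Suppose the points of tangency are uniform with respect to arc length. On an oval the normal angle then has a bounded density, and Theorem 1 applies.

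On the other hand, let $K$ be a smooth convex body lying between a disc and a regular $m$-gon circumscribed about the disc. Suppose that $K$ has contact of infinite order with the sides at their midpoints. This $m$-gon is optimal for the disc, and hence for $K$. There are sample points within $O_P(1/n)$ of the midpoints, and their normal angles differ from the optimal ones by $O_P(n^{-A})$ for every $A$. Since $D$ is Lipschitz near the optimum, $D_n=O_P(n^{-A})$ for every $A$.
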